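# Beyond Rotation Invariant Estimators: Perfect Recovery and a Sharp Threshold for Extensive-Rank Matrix Factorization with a Symmetric Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pourkamali and Macris proposed rotation invariant estimators (RIEs) for the model $S=XY+\text{noise}$, where $X$ is an $N\times N$ symmetric rotationally invariant matrix and $Y$ is $N\times M$ with $M\propto N$. They observed numerically that thresholding the RIE helps when $Y$ is sparse. We determine how far such an improvement can go at high signal-to-noise ratio. We take Gaussian noise and i.i.d. centered sub-Gaussian entries for $Y$, whose law has finitely many atoms and an absolutely continuous part of mass $\theta$. Without noise, and under regularity conditions that cover Wigner, shifted Wigner and Wishart $X$, we prove a sharp threshold for recovering $Y$ up to one global sign with vanishing normalized error. It lies at $M/N=2\theta$ for $\theta\le 1/2$ and at $M/N=1/(2-2\theta)$ for $1/2\le\theta<1$, so fewer samples than dimensions can suffice. We also give a polynomial-time iteration started from an RIE, and compute its limiting error at every noise level when the scalar posterior mean is Lipschitz. Without noise, it achieves vanishing error once the error of the RIE is below an explicit constant, which is positive everywhere on the feasible side of the threshold. In contrast, every RIE, including the Oracle, has an error floor unless the limiting spectrum of $X$ is a single point.

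## 1 Introduction

Matrix factorization asks for two matrices $X$ and $Y$ given a noisy version $S$ of their product. When the rank is proportional to the dimensions, few exact results are available. Pourkamali and Macris [1] identified a tractable model in which $X$ is symmetric and all priors are rotation invariant. The posterior means then have the singular vectors of $S$, and [1] derives replica formulas for their singular values.

The same paper tests these rotation invariant estimators (RIEs) on a sparse $Y$, which is not rotation invariant. Entrywise thresholding of the RIE lowers its error, and the authors suggest using the RIE to initialize better algorithms. We ask how much can be gained in this way, and where every method must fail.

Our starting point is that the symmetry of $X$ imposes a known linear constraint on $Y$. Without noise and for invertible $X$ we have $Y=X^{-1}S$, so $Y$ belongs to

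$$L(S)=\{HS:\ H=H^\top\}.$$

This is a proper subspace even when $M<N$, where the row space of $S$ gives no information. An RIE lies in a much smaller space, and it supplies an initial direction inside $L(S)$.

Let $N/M\to\alpha$, and let $\theta$ be the mass of the continuous part of the law of the entries of $Y$. Put

$$\theta_*(\alpha)=\begin{cases}1-\alpha/2,&\alpha\le1,\\ 1/(2\alpha),&\alpha\ge1.\end{cases}\tag{1}$$

Under the assumptions of Section 2 we prove the following.

1. **A sharp threshold (Theorem 1).** Without noise, if $X$ has a density and $\theta<\theta_*$, then $Y$ can be recovered up to a global sign. This includes Wigner $X$, for which the estimators of [1] are zero. If $\theta>\theta_*$ and the densities are regular, every estimator of either factor has an error floor.
2. **An algorithm with an exact error formula (Theorem 2).** It alternates entrywise denoising with projection on $L(S)$. For priors with a Lipschitz posterior mean, its error follows a scalar recursion at every noise level.
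3. **Perfect recovery in polynomial time (Theorem 3).** Without noise, the algorithm succeeds if the RIE error $m$ is below an explicit constant $m_c$, and fails if $m>m_c$. We have $m_c>0$ whenever $\theta<\theta_*$, and the recovery is then stable under noise.

In particular, whenever the RIE beats the zero estimator, a sufficiently sparse $Y$ of constant density is recovered in polynomial time from noiseless data, for any fixed value of $M/N$.

### 1.1 Related literature and discussion

RIEs for denoising were developed in [2] and extended to factorization in [1]. We use an RIE only as an initialization, and we do not rely on the optimality conjecture of [1].

For an unconstrained square dictionary, replica computations predict recovery at the counting bound $M/N=1/(1-\theta)$ [3, 4]. Spielman, Wang and Wright [5] linearize that problem by searching for sparse vectors in the row space of $S$, and prove identifiability from $O(N\log N)$ samples. Sun, Qu and Wright [6] give a polynomial-time algorithm at constant density, with a number of samples that is a higher power of $N$. These works allow more general dictionaries than we do. We know of no earlier proof of perfect recovery, efficient or not, in the model of [1] with $M=O(N)$ and a sparse factor of constant density. One step of our proof intersects supports, an idea from the uniqueness theorems of Hillar and Sommer [7].

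Our iteration uses the correction terms of orthogonal and vector approximate message passing [8, 9]. The usual analysis of those algorithms does not apply, because the projection on $L(S)$ depends on $Y$ and is not Haar distributed. For additive extensive-rank denoising, He et al. [10] alternate spectral and entrywise steps, conjecture a state evolution, and derive a recovery criterion from it. Yun and Dudeja [11] prove such predictions for three steps. We treat a product of two unknown factors and any fixed number of steps. Our method is the orthogonal expansion of graph statistics of Janson [12], which Jones and Pesenti [13] applied to vector iterations. We use diagrams with two roots.

Throughout, perfect recovery means vanishing normalized squared error. For the algorithm, the limit $N\to\infty$ is taken before the number of iterations grows. The estimator in Theorem 1(a) is not claimed to be efficient, and the algorithm is not claimed to be Bayes optimal at finite signal-to-noise ratio. Whether efficient recovery is possible when $\theta<\theta_*$ but $m>m_c$ remains open.

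### 1.2 Organization and notations

Section 2 defines the model, Section 3 states the results, and Section 4 gives examples. Section 5 analyzes the algorithm, using a proposition proved in Appendix A. Appendices B and C prove the two halves of Theorem 1. Appendix D collects matrix lemmas.

We write $\|\cdot\|$ for the operator norm, $\mathrm{Sym}$ for the symmetric $N\times N$ matrices, and $\mathbb R^\Omega$ for the vectors or matrices supported on $\Omega$. "With high probability" (w.h.p.) means with probability tending to one. For sequences of random matrices, set

$$\|Z\|_\circ^2=\limsup_{N\to\infty}\frac1M\,\mathbb E\|Z\|_F^2,\qquad \langle Z,Z'\rangle=\lim_{N\to\infty}\frac1M\,\mathbb E\operatorname{Tr}Z^\top Z'.$$

For a scalar function $\psi$, the matrix $\psi[Z]$ has entries $\psi(\sqrt N Z_{ij})/\sqrt N$. Functions of two variables act in the same way.

## 2 Matrix factorization model and rotation invariant estimators

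### 2.1 Matrix factorization model

We observe

$$S=XY+\kappa^{-1/2}W,\qquad \kappa\in(0,\infty],\qquad N/M\to\alpha\in(0,\infty).$$

This is the model of [1] divided by $\sqrt\kappa$. The three matrices are independent, and $W$ has i.i.d. $\mathcal N(0,1/N)$ entries. The first two assumptions below are in force throughout.

**Assumption 1.** The law of the symmetric matrix $X$ is invariant under orthogonal conjugation. For some constant $K$, we have $\|X\|\le K$ w.h.p. The empirical spectral distribution of $X$ converges in probability to a law $\rho_X$ with $\rho_X(\{0\})=0$.

**Assumption 2.** The variables $\sqrt N Y_{ij}$ are i.i.d. with a fixed sub-Gaussian law $P$ of mean $0$ and variance $1$. Moreover $P=(1-\theta)P_d+\theta P_c$, where $P_d$ has finite support and $P_c$ has a density $p_c$.

The next assumption is used only for the lower bound.

**Assumption 3.** The matrix $X$ has a density proportional to $|\det X|^{b_N}e^{-N\operatorname{Tr}V(X)}$, either on $\mathrm{Sym}$ or on the positive definite cone. Here $V:\mathbb R\to\mathbb R$ is continuous and $b_N=O(N)$. Moreover $C^{-1}e^{-Cy^2}\le p_c(y)\le C$ for some constant $C$.

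The Gaussian Wigner, shifted Wigner and Wishart ensembles of [1] satisfy the conditions on $X$. The Bernoulli–Gaussian prior satisfies those on $P$. The Bernoulli–Rademacher prior of [1] satisfies Assumption 2 with $\theta=0$, after normalization.

### 2.2 Rotation invariant estimators

Write $S=\sum_a s_au_av_a^\top$. An RIE for $Y$ is a matrix of the form $\sum_a\xi_au_av_a^\top$. The Oracle estimator of [1] chooses the $\xi_a$ using the true $Y$.

For a bounded continuous function $\xi$ with $\xi(0)=0$, let $A=\sum_a\xi(s_a)u_av_a^\top$. Rescaling $\xi$ optimally gives $\langle A,Y-A\rangle=0$. We then call $A$ *calibrated* and write $m=\|Y-A\|_\circ^2$. For a given $\xi$, these limits exist and do not depend on $P$ (Appendix A).

**Proposition 1.**

(a) Every RIE $\Xi$, including the Oracle, satisfies w.h.p.

$$\frac1M\|\Xi-Y\|_F^2\ge\frac{\operatorname{Var}(\rho_X)}{2(K+\kappa^{-1/2})^2(1+\alpha^{-1/2})^2}-o(1).$$

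(b) A calibrated RIE with $m<1$ exists if and only if $\rho_X$ is not symmetric about $0$. Linear shrinkage, truncated beyond the spectrum, gives

$$1-m=\frac{\left(\int x\,d\rho_X\right)^2}{\int x^2\,d\rho_X+1/\kappa}.\tag{2}$$

### 2.3 The subspace $L(S)$

Let $r=\operatorname{rank}S$, and let $\Pi$ be the orthogonal projection on $L=L(S)$. Complete the singular vectors to orthonormal bases. In these bases,

$$(\Pi Z)_{ab}=s_b\,\frac{s_bZ_{ab}+s_aZ_{ba}}{s_a^2+s_b^2}\qquad(a,b\le r).$$

Entries with $b\le r<a$ are unchanged, and entries with $b>r$ are set to zero. Every $A$ as above belongs to $L$.

We have $\dim L=Nr-r(r-1)/2$. Since $r/\min(N,M)\to1$ by Lemma 7,

$$\frac{\dim L}{NM}\to\delta:=1-\theta_*(\alpha)\quad\text{in probability}.\tag{3}$$

## 3 Recovery threshold and algorithm

### 3.1 The sharp threshold

**Theorem 1.**

(a) Suppose that $\kappa=\infty$, that $X$ has a density on $\mathrm{Sym}$, and that $\theta<\theta_*(\alpha)$. Let $(X',Z)$ be a sample from the posterior given $S$. There is a random sign $\sigma$ such that

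$$M^{-1}\|Z-\sigma Y\|_F^2\to0\quad\text{in probability}.$$

If $\alpha\le1$, then also $N^{-1}\|X'-\sigma X\|_F^2\to0$ in probability. If $\rho_X$ is not symmetric, one can take $\sigma=1$.

(b) Suppose that Assumption 3 holds and that $\theta>\theta_*(\alpha)$. There is $c>0$ such that, for every $\kappa\in(0,\infty]$ and all estimators $\hat X(S)$ and $\hat Y(S)$, w.h.p.

$$\min_\pm\|\hat Y\mp Y\|_F^2\ge cM,\qquad \min_\pm\|\hat X\mp X\|_F^2\ge cN.$$

Part (b) places no continuity or complexity restriction on the estimators.

### 3.2 An iteration started from the RIE

Let $y\sim P$ and $g\sim\mathcal N(0,\gamma)$ be independent. Define

$$\eta_\gamma(b)=\mathbb E[y\mid\gamma y+g=b],\qquad \operatorname{mmse}(\gamma)=\mathbb E\big(y-\eta_\gamma(\gamma y+g)\big)^2.$$

The derivative of $\eta_\gamma$ is the posterior variance. Hence $\eta_\gamma$ is Lipschitz if $P$ is bounded or $P_c$ is Gaussian.

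Fix a calibrated RIE $A$ with $0<m<1$. Put $\Pi_1=\Pi$, $\Pi_2=I-\Pi$, $\delta_1=\delta$ and $\delta_2=1-\delta$. Define

$$v_k=\frac{\|\Pi_k(Y-A)\|_\circ^2}{\delta_k},\qquad \mathcal E(\lambda)=\sum_{k=1}^2\frac{\delta_kv_k}{1+\lambda v_k}.$$

The constants $v_k$ depend only on $\rho_X,\alpha,\kappa$ and $\xi$. Without noise, $v_1=m/\delta$ and $v_2=0$. Starting from $R^0=0$ and $\lambda_0=0$, iterate

$$\begin{aligned}
\tilde Y^t&=A+\sum_{k=1}^2\frac{v_k}{1+\lambda_tv_k}\,\Pi_k(R^t-\lambda_tA),&
B^t&=\frac{\tilde Y^t}{\mathcal E(\lambda_t)}-R^t,\\
\hat Y^t&=\eta_{\gamma_t}[B^t],&
R^{t+1}&=\frac{\hat Y^t}{\operatorname{mmse}(\gamma_t)}-B^t,
\end{aligned}$$

where

$$\gamma_t=\frac1{\mathcal E(\lambda_t)}-1-\lambda_t,\qquad \lambda_{t+1}=\frac1{\operatorname{mmse}(\gamma_t)}-1-\gamma_t.\tag{4}$$

After one singular value decomposition, each step costs $O(N^3)$ arithmetic operations and $NM$ evaluations of $\eta_{\gamma_t}$.

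**Theorem 2.** Suppose that $\eta_\gamma$ is Lipschitz for each $\gamma>0$. For every $\kappa\in(0,\infty]$ and every fixed $t$,

$$\lim_{N\to\infty}\frac1M\,\mathbb E\|\hat Y^t-Y\|_F^2=\operatorname{mmse}(\gamma_t).$$

The sequence $\gamma_t$ is nondecreasing, and $\gamma_0=1/m-1$. No Lipschitz entrywise function of $A$ has limiting error below $\operatorname{mmse}(\gamma_0)>0$.

Step $t=0$ is therefore the optimal version of the thresholding tried in [1].

### 3.3 Perfect recovery in polynomial time

Define

$$m_c=\frac{1-\theta_*}{\displaystyle\sup_{\gamma\ge0}\Big\{1+\gamma-\frac{\theta_*}{\operatorname{mmse}(\gamma)}\Big\}}\in[0,1].$$

This number depends only on $P$ and $\alpha$. Let $\mathrm{MSE}_\infty=\lim_{t\to\infty}\operatorname{mmse}(\gamma_t)$.

**Theorem 3.** Assume the hypotheses of Theorem 2.

(a) For $\kappa=\infty$, we have $\mathrm{MSE}_\infty=0$ if $m<m_c$, and $\mathrm{MSE}_\infty>0$ if $m>m_c$.

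(b) If $\theta<\theta_*$, then $m_c>0$. In this case, for each $\bar m\in(0,m_c)$ there is $C=C(P,\alpha,\bar m)$ such that, whenever $m\le\bar m$ and $\kappa<\infty$,

$$\mathrm{MSE}_\infty\le C\int\frac{d\rho_X(x)}{1+\kappa x^2}.$$

(c) If $q=\mathbb P(y\ne0)$, then $m_c\ge1-2q\log(e/q)/\theta_*$.

The integral in (b) is the error of the best linear estimator that is given $X$.

**Remark (the other factor).** For $\alpha\le1$, put $\hat X=S\hat Y^\top(\hat Y\hat Y^\top+\epsilon I)^{-1}$. The map $Z\mapsto Z^\top(ZZ^\top+\epsilon I)^{-1}$ is $1/\epsilon$-Lipschitz in Frobenius norm, and the limiting spectrum of $YY^\top$ has no atom at $0$. So in the successful case of (a), $N^{-1}\|\hat X-X\|_F^2\to0$ in probability, with limits taken in the order $N\to\infty$, $t\to\infty$, $\epsilon\to0$.

## 4 Examples

### 4.1 Fewer samples than dimensions

Let $\kappa=\infty$, let $\rho_X$ be neither symmetric nor a point mass, and fix any $\alpha$. Proposition 1 gives an RIE with $0<m<1$, and $m$ does not depend on $P$. By Theorem 3, the algorithm recovers $Y$ for every prior covered by Theorem 2 that satisfies

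$$2q\log(e/q)<(1-m)\,\theta_*(\alpha).$$

For the Wishart matrix of [1], $X=HH^\top$ with $H$ of size $N\times4N$, formula (2) gives $m=1/5$. For $M\le N$ the condition becomes $M/N>5q\log(e/q)$. For instance, a Bernoulli–Gaussian factor with $2\%$ nonzero entries is recovered from $M=N/2$ samples.

### 4.2 Reaching the threshold

Let $\kappa=\infty$, and let $X$ be a Wigner matrix shifted by $cI$. Then (2) gives $m=1/(1+c^2)$. For any Bernoulli–Gaussian prior with $\theta<\theta_*$, the algorithm succeeds once $1+c^2>1/m_c$. For $\theta>\theta_*$, no estimator succeeds, whatever the value of $c$. Thus every point strictly below the threshold is reached in polynomial time when the shift is large enough.

### 4.3 The sparse experiment of Pourkamali and Macris

That experiment uses $c=3$, $\alpha=1/2$ and Bernoulli–Rademacher entries with $q\in\{0.5,0.1\}$. Here $\theta_*=3/4$. We show that $m_c\ge1/9$ for every $q\le1/2$.

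For $\gamma\le8$, the linear estimator gives $\operatorname{mmse}(\gamma)\le1/(1+\gamma)$. The expression in the supremum is then at most $(1+\gamma)/4\le9/4$.

For $\gamma\ge8$, put $u=\sqrt{\gamma/q}\ge4$, and let $\bar\Phi$ be the standard Gaussian tail. Rounding to the nearest atom gives

$$\gamma\operatorname{mmse}(\gamma)\le u^2\big(2\bar\Phi(u/2)+6\bar\Phi(3u/2)\big)<3/4,$$

because the middle expression decreases for $u\ge4$ and is less than $0.73$ at $u=4$. The expression in the supremum is then at most $1$.

By (2), $m\le10/91<1/9$ for all $\kappa\ge9$. Since $\rho_X$ is supported on $[1,5]$, Theorem 3(b) gives $\mathrm{MSE}_\infty\le C/\kappa$ in this range. The error of every RIE stays bounded away from zero as $\kappa\to\infty$.

## 5 Derivation of the state evolution

In this section and in Appendix A we assume that $\|X\|\le K$ always. Conditioning on this event preserves Assumption 1. It changes none of the limiting errors, because $M^{-1}\|\hat Y^t\|_F^2$ is bounded by a constant.

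The analysis rests on the following proposition. Here $W'$ is an independent copy of $W$, and closed means closed for $\|\cdot\|_\circ$.

**Proposition 2.** There are closed linear spaces $\mathcal P,\mathcal G,\mathcal C$ of sequences of random $N\times M$ matrices with the following properties.

(i) Inner products exist on $\mathbb RY+\mathcal G+\mathcal C$, and the three summands are orthogonal. Moreover $Y,A\in\mathcal P\subset\mathbb RY+\mathcal G$ and $W'\in\mathcal C$.

(ii) $\Pi\mathcal P\subset\mathcal P$ and $(\Pi-\delta I)\mathcal C\subset\mathcal G$.

(iii) Let $G\in\mathcal G$ with $\|G\|_\circ=\sigma>0$, and let $g\sim\mathcal N(0,\sigma^2)$ be independent of $y\sim P$. Let $\psi(y,g)$ be Lipschitz in $g$ uniformly in $y$, with $\psi(\cdot,0)\in L^2(P)$. Then $M^{-1}\mathbb E\|\psi[Y,G]\|_F^2\to\mathbb E\psi^2$. If $\mathbb E\psi=0$, then

$$\psi[Y,G]-\mathbb E[y\psi]\,Y-\sigma^{-2}\,\mathbb E[g\psi]\,G\in\mathcal C.$$

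### 5.1 Proof of Theorem 2

The function $1/\mathcal E(\lambda)-\lambda$ is nondecreasing, since $-\mathcal E'\ge\mathcal E^2$ by Jensen's inequality. So is $1/\operatorname{mmse}(\gamma)-\gamma$, since $-\operatorname{mmse}'$ is the mean squared posterior variance [14]. As $\mathcal E(0)=m$ and $\operatorname{mmse}(0)=1$, both sequences in (4) are nondecreasing, and $\gamma_t\ge\gamma_0=1/m-1>0$.

We prove by induction that $R^t=\lambda_tY+C$ with $C\in\mathcal C$ and $\|C\|_\circ^2=\lambda_t$. This holds for $t=0$. Dropping the index $t$, we have

$$\tilde Y-Y=\sum_k\frac{\Pi_k(A-Y)+v_k\Pi_kC}{1+\lambda v_k}.$$

By (i) and (ii), the matrices $\Pi_kC$ are orthogonal to $\mathcal P$, and $\|\Pi_kC\|_\circ^2=\delta_k\lambda$. Hence $\|\tilde Y-Y\|_\circ^2=\mathcal E$, where $\mathcal E=\mathcal E(\lambda)$.

Calibration and $\Pi_2A=0$ give $\langle\Pi_k(A-Y),Y\rangle=-\delta_kv_k$. By (ii), the component of $\tilde Y-Y$ in $\mathcal C$ is $\mathcal EC$. Therefore

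$$\tilde Y-Y=\mathcal E\,(-Y+C+G)\quad\text{for some }G\in\mathcal G.$$

Comparing norms gives $\|G\|_\circ^2=1/\mathcal E-1-\lambda=\gamma$. It follows that $B=\gamma Y+G$.

Apply (iii) to $\psi(y,g)=\eta_\gamma(\gamma y+g)$, and write $\mu=\operatorname{mmse}(\gamma)$. We have $\mathbb E\psi=0$ and $\mathbb E[y\psi]=\mathbb E\psi^2=1-\mu$. Gaussian integration by parts gives $\gamma^{-1}\mathbb E[g\psi]=\mathbb E\eta_\gamma'=\mu$. Thus

$$\hat Y-Y=\mu\,(-Y+G+C')\quad\text{for some }C'\in\mathcal C,\qquad \|\hat Y-Y\|_\circ^2=\mu.$$

Comparing norms gives $\|C'\|_\circ^2=1/\mu-1-\gamma=\lambda_{t+1}$. Hence $R^{t+1}=\lambda_{t+1}Y+C'$, which completes the induction.

Finally, $A/m=B^0=\gamma_0Y+G$. By (iii), the limiting error of a Lipschitz function of $A$ is the error of a scalar estimator in the channel with parameter $\gamma_0$. It is therefore at least $\operatorname{mmse}(\gamma_0)$. ∎

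### 5.2 Proof of Theorem 3

For $\kappa<\infty$, the matrix $X(X^2+\kappa^{-1}I)^{-1}S$ belongs to $L$. Computing its error gives

$$\delta_2v_2=\|Y-\Pi Y\|_\circ^2\le e_\kappa:=\int\frac{d\rho_X(x)}{1+\kappa x^2}.$$

For $\kappa=\infty$, the pseudo-inverse of $X$ and the condition $\rho_X(\{0\})=0$ give $v_2=0$.

(a) Now $1/\mathcal E(\lambda)=1/m+\lambda/\delta$. So $\gamma_{t+1}=\Phi(\gamma_t)$ for a continuous nondecreasing function $\Phi\ge\gamma_0$, and

$$\delta\,(\Phi(\gamma)-\gamma)=\frac\delta m+\frac{\theta_*}{\operatorname{mmse}(\gamma)}-(1+\gamma).$$

If $m<m_c$, then $\Phi$ has no fixed point, so $\gamma_t\to\infty$. If $m>m_c$, then $\Phi(\bar\gamma)<\bar\gamma$ for some $\bar\gamma$, and $\gamma_t\le\bar\gamma$ for all $t$.

(b) For a mixture as in Assumption 2, $\gamma\operatorname{mmse}(\gamma)\to\theta$ as $\gamma\to\infty$ [15]. If $\theta<\theta_*$, the supremum defining $m_c$ is therefore finite. Also

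$$c_0:=\inf_{\gamma\ge0}\big\{\theta_*-\operatorname{mmse}(\gamma)(1+\gamma-\delta/\bar m)\big\}>0,$$

because the function is continuous, positive, and tends to $\theta_*-\theta$.

If $\gamma_t\to\infty$, there is nothing to prove. Otherwise (4) converges to a pair $(\gamma,\lambda)$ with

$$\mu:=\operatorname{mmse}(\gamma)=\mathcal E(\lambda)=\frac1{1+\gamma+\lambda}.$$

The definition of $c_0$ gives $\delta/\bar m+\lambda\ge(\delta+c_0)/\mu$. Since $\delta v_1\le\bar m$,

$$\mu=\mathcal E(\lambda)\le\frac{\delta}{\delta/\bar m+\lambda}+e_\kappa\le\frac{\delta}{\delta+c_0}\,\mu+e_\kappa.$$

Hence $\mu\le(1+\delta/c_0)\,e_\kappa$.

(c) In unit Gaussian noise, soft thresholding at level $\tau$ has risk at most $e^{-\tau^2/2}$ at zero and at most $1+\tau^2$ everywhere [16]. Taking $\tau^2=2\log(1/q)$ gives

$$\gamma\operatorname{mmse}(\gamma)\le\omega:=2q\log(e/q).$$

We may assume $\omega<\theta_*$. Put $\bar\gamma=\omega/(\theta_*-\omega)$. For $\gamma\ge\bar\gamma$, the expression in the supremum is at most $1-\gamma/\bar\gamma\le0$. For $\gamma\le\bar\gamma$, it is at most $\delta(1+\bar\gamma)$, because $\operatorname{mmse}(\gamma)\le1/(1+\gamma)$. Hence $m_c\ge1/(1+\bar\gamma)=1-\omega/\theta_*$. ∎

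## Appendix A. Diagrams and the proof of Proposition 2

### A.1 Reduction to independent entries

Write $X=O\Lambda O^\top$, with $O$ Haar distributed and independent of the ordered spectrum $\Lambda$. Let $\Lambda'$ be an independent ordered GOE spectrum. Let $F$ be $O\Lambda'O^\top$ with its diagonal set to zero. The entries of $F$ above the diagonal are i.i.d. $\mathcal N(0,1/N)$ and independent of $Y,W,W'$. The operator norm of the removed diagonal tends to zero in every $L^p$.

The monotone map transporting the semicircle law to $\rho_X$ is bounded by $K$. Approximating it in $L^4$ gives, for every $\epsilon>0$, a polynomial $h$ with $|h|\le K+1$ on $[-3,3]$ and

$$\limsup_N N^{-1}\,\mathbb E\operatorname{Tr}(X-h(F))^4\le\epsilon.\tag{5}$$

Outside an event of probability $e^{-cN}$, we have $\|F\|\le3$ and $\|Y\|,\|W\|,\|S\|\le K'$ for a constant $K'$. All quantities below have moments that grow at most polynomially in $N$, so this event can be ignored. We write $Z\simeq Z'$ when $\|Z-Z'\|_\circ=0$.

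### A.2 Diagrams

Let $f,y,w,w'$ denote the entries of $F,Y,W,W'$ multiplied by $\sqrt N$. Let $\pi_a$ be the orthonormal polynomials of $P$, so that $\pi_1(y)=y$. They are complete in $L^2(P)$ because $P$ is sub-Gaussian. Let $h_b$ be the normalized Hermite polynomials.

A *diagram* $\Gamma$ is a finite simple graph with two distinct ordered roots and no isolated non-root vertex. Each vertex has the type row or column, and the edges are labelled as follows.

- A row–row edge has a label $h_b(f)$ with $b\ge1$.
- A row–column edge has a label $\pi_a(y)h_b(w)h_c(w')$ with $a+b+c\ge1$.
- There are no column–column edges.

The labels $f$, $y$ and $w$ are called *linear*. The label $w'$ is not. If $\Gamma$ has $v$ non-root vertices, put

$$Z_\Gamma(i,j)=N^{-v/2}\sum_\phi\ \prod_{e}\big(\text{label of }e\text{ evaluated at }\phi(e)\big).$$

The sum runs over the injective type-preserving maps $\phi$ to the row and column indices that send the roots to $i$ and $j$. Let $[\Gamma]$ be the matrix with entries $Z_\Gamma(i,j)/\sqrt N$.

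By orthonormality of the labels, $Z_\Gamma(i,j)$ and $Z_{\Gamma'}(i,j)$ are orthogonal unless the diagrams are isomorphic. For distinct root indices, $\mathbb EZ_\Gamma(i,j)^2\to|\mathrm{Aut}\,\Gamma|\,\alpha^{-v_c}$, where $v_c$ counts the non-root column vertices.

We use two classes of diagrams whose first root is a row and whose second root is a column.

- A *prime* is a connected diagram with non-adjacent roots, in which the non-root vertices induce a connected graph.
- A *core* is obtained by gluing $k\ge0$ primes at their roots, and possibly adding an edge between the roots. We require that $k\ge2$, or that $k=1$ and the edge is present, or that $k=0$ and the edge is present with a label that is not linear.

No root of a core is a leaf with a linear label. We now define the three spaces.

- $\mathcal G$ is the closed span of $W$ and the matrices of the primes.
- $\mathcal C$ is the closed span of the matrices of the cores.
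- $\mathcal P$ is the closure of the $N\times M$ noncommutative polynomials in $F,Y,W$ and their transposes. Products must respect the row and column types.

The orthogonality statements in (i), the existence of inner products, and $W'\in\mathcal C$ follow at once.

### A.3 Entrywise functions

**Lemma 1.** Fix $(i,j)$. The variables $Z_\Gamma(i,j)$, with $\Gamma$ prime, are independent of $(y_{ij},w_{ij},w'_{ij})$ and converge jointly in moments to independent centered Gaussians. If $\Gamma$ is the gluing of primes $\Gamma_1,\dots,\Gamma_k$, then $Z_\Gamma(i,j)$ differs by $o(1)$ in $L^2$ from the Wick product of the $Z_{\Gamma_l}(i,j)$, formed with the limiting covariance.

*Proof.* Independence holds because no edge of a prime is mapped to $(i,j)$.

Expand the expectation of a product of factors, each a gluing of primes. Group the terms according to the coincidences among non-root vertices. In a nonzero term, every image edge is used by at least two factors, and hence so is every non-root image vertex. By the normalization, only patterns in which each such vertex is used exactly twice contribute in the limit.

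In such a pattern, the two factors using a vertex share all edges at that vertex, with equal labels. By connectedness, each prime is matched isomorphically to a prime in another factor. The limit is therefore the sum, over pairings of the primes with no pair inside a factor, of the products of the limiting covariances. This is the moment formula for Gaussian Wick products [17, Ch. 3]. Both convergence claims follow, the second by expanding the square of the difference. ∎

*Proof of (iii).* By the Lipschitz condition, we may assume that $G$ is a finite combination of $W$ and primes, with $\|G\|_\circ=\sigma$. Then $\sqrt NG_{ij}$ is independent of $y_{ij}$ and converges in moments to $\mathcal N(0,\sigma^2)$. Its law does not depend on $(i,j)$. This proves the convergence of the norm.

Let $\psi_n$ be a truncation of the expansion of $\psi$ in the basis $\pi_a(y)h_b(g/\sigma)$. The function $g\mapsto\mathbb E_y(\psi-\psi_n)^2$ is continuous with polynomial growth. Hence $\|(\psi-\psi_n)[Y,G]\|_\circ^2=\mathbb E(\psi-\psi_n)^2$, which tends to zero as $n\to\infty$.

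The terms with $a+b=1$ give the stated multiples of $Y$ and $G$. For $a+b\ge2$, expand $h_b$ as a combination of terms $h_c(w_{ij})$ times a Wick product of $b-c$ primes. After multiplication by $\pi_a(y_{ij})$, Lemma 1 identifies each term with a core, up to $o(1)$ in $L^2$. ∎

### A.4 Matrix multiplication

A *linear path* is a path between the roots with linear labels. A *chain* is obtained from a core, or from a core with its roots exchanged, by attaching a possibly empty linear path at each root. The far ends become the new roots. A chain from a row to a column is either the original core or a prime.

Let $T\in\{F,Y,Y^\top,W,W^\top\}$, and let $\Gamma$ be a diagram whose first root has the type required for the product $T[\Gamma]$. Let $T\Gamma$ be obtained by attaching a new first root through an edge with the label of $T$. If the first root of $\Gamma$ is a leaf with that label, let $\Gamma^-$ be obtained by deleting it and making its neighbor the first root. When $\Gamma$ is a single edge, we interpret $[\Gamma^-]$ as the identity.

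**Lemma 2.** If $\Gamma$ is a linear path or a chain, then

$$T[\Gamma]\simeq[T\Gamma]+c\,[\Gamma^-].$$

The last term is omitted when $\Gamma^-$ is undefined. Otherwise $c=1$ if the deleted root is a row, and $c=1/\alpha$ if it is a column.

*Proof.* With $t_{ik}=\sqrt N\,T_{ik}$, we have

$$\sqrt N\,(T[\Gamma])_{ij}=N^{-1/2}\sum_kt_{ik}Z_\Gamma(k,j).$$

First suppose that $i$ and $j$ are distinct vertices. The embeddings that avoid $i$ give $Z_{T\Gamma}(i,j)$. In the others, some non-root vertex $u$ is sent to $i$. Make $u$ the first root, and expand the product of labels on the pair formed by $u$ and the old root in the orthonormal basis.

Each resulting term is $N^{-1/2}$ times some $Z_{\Gamma'}(i,j)$, and so is negligible, unless the old root becomes isolated. This happens only if it was a leaf attached to $u$ with the label of $T$, and we take the constant term $\mathbb Et^2=1$. The free sum over its index then gives $(c+o(1))Z_{\Gamma^-}(i,j)$.

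For a diagonal entry, the same expansion is $O(1)$ in $L^2$ unless the first root of $\Gamma$ is a leaf attached to the second root with the label of $T$. Diagonal entries of this size do not contribute to $\|\cdot\|_\circ$. Among linear paths and chains, the exception occurs only for a single edge, and it gives $cI$. ∎

Transposing gives the rule for right multiplication. The rules can be iterated, since the operator norms of $F,Y,W$ are bounded. This has two consequences.

First, every polynomial in $\mathcal P$ is equivalent to a combination of linear paths, with coefficients that do not depend on $P$. A linear path from a row to a column is $Y$, $W$, or a prime. Hence $\mathcal P\subset\mathbb RY+\mathcal G$.

Second, call $\mathcal W$ a *word operator* if it is a finite sum of maps $Z\mapsto Q_1ZQ_2$ and $Z\mapsto Q_1Z^\top Q_2$, where the $Q_i$ are polynomials in $F,Y,W$ and their transposes. There is a number $t(\mathcal W)$ such that

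$$\mathcal W[\Gamma]-t(\mathcal W)[\Gamma]\in\mathcal G\quad\text{for every core }\Gamma.\tag{6}$$

Indeed, Lemma 2 only lengthens or shortens the attached paths, and its coefficients do not depend on the core.

**Lemma 3.** For every core $\Gamma$, $\mathbb E\operatorname{Tr}([\Gamma][\Gamma]^\top)^2=O(N)$.

*Proof.* Each term involves four embeddings of $\Gamma$ and the factor $N^{-2v-2}$. In a nonzero term, each image vertex belongs to at least two embeddings. So there are at most $2v+4$ image vertices.

If equality held, each vertex would belong to exactly two embeddings, which would share all edges at it. Adjacent vertices would then belong to the same pair. The union of the four images is connected, so only two embeddings would occur, which is impossible. Hence there are at most $2v+3$ image vertices. ∎

### A.5 The projection

Define $\mathcal LZ=\frac12(ZS^\top+SZ^\top)S$. This operator is positive semidefinite with range $L$. Its nonzero eigenvalues are $(s_a^2+s_b^2)/2$, with eigenvectors $s_bu_av_b^\top+s_au_bv_a^\top$. Here $s_a=0$ for $a>r$.

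Let $\chi_n(x)=1-(1-x/K'^2)^n$. Let $Q$ be the projection on the vectors $v_a$ with $0<s_a\le s_0$. Eigenvectors with $\max(s_a,s_b)\le s_0$ are fixed by right multiplication by $Q$. Therefore

$$\|(\Pi-\chi_n(\mathcal L))Z\|_F\le\Big(1-\frac{s_0^2}{2K'^2}\Big)^n\|Z\|_F+\|ZQ\|_F.$$

Let $Z$ be a polynomial in $\mathcal P$ or the matrix of a core. In both cases $\mathbb E\operatorname{Tr}(ZZ^\top)^2=O(N)$. By Cauchy–Schwarz,

$$\mathbb E\|ZQ\|_F^2\le C_Z\,(N\,\mathbb E\operatorname{rank}Q)^{1/2}.$$

Lemma 7 makes this an arbitrarily small multiple of $N$ when $s_0$ is small. Thus $\chi_n(\mathcal L)Z\to\Pi Z$ in $\|\cdot\|_\circ$.

For fixed $n$, replace $X$ by $h(F)$ in $\chi_n(\mathcal L)$. Telescoping and Hölder's inequality for Schatten norms bound the resulting error by a constant times $\|X-h(F)\|_{S_4}\|Z\|_{S_4}$. By (5), this can be made arbitrarily small in our normalization.

We obtain word operators $\mathcal W_n$, not depending on $Z$, such that $\mathcal W_nZ\to\Pi Z$ for all these $Z$. Since $\Pi$ is a contraction, this proves $\Pi\mathcal P\subset\mathcal P$.

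Apply (6) to the core $W'$, which is independent of $S$. By (3),

$$t(\mathcal W_n)=\langle W',\mathcal W_nW'\rangle\longrightarrow\langle W',\Pi W'\rangle=\lim_N\frac{\mathbb E\dim L}{NM}=\delta.$$

Passing to the limit in (6), and then to the closed span, gives $(\Pi-\delta I)\mathcal C\subset\mathcal G$.

Finally, approximate the odd extension of $\xi$ uniformly on $[-K',K']$ by odd polynomials. Together with (5), this gives $A\in\mathcal P$. The approximations, and the limiting norms of linear paths, do not depend on $P$. So $m$, $v_1$ and $v_2$ do not depend on $P$. This proves Proposition 2. ∎

## Appendix B. Recovery below the threshold

Here $\kappa=\infty$. Let $\Omega(Y)$ be the set of positions where $\sqrt NY_{ij}$ is not an atom of $P$, and put $\mathbb A(Y)=Y+\mathbb R^{\Omega(Y)}$. For given $N$ and $M$ there are finitely many such affine spaces. Conditionally on $\mathbb A(Y)$, the matrix $Y$ has a density on it.

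### B.1 Two lemmas

**Lemma 4.** If $\theta<\theta_*$, then $\mathbb E\dim\big(L(S)\cap\mathbb R^{\Omega(Y)}\big)=o(N^2)$.

*Proof.* Let $P_\Omega$ be the projection on $\mathbb R^{\Omega(Y)}$, and put $\mathcal M=(P_\Omega-\theta I)(\Pi-\delta I)$. Apply Proposition 2(ii), and then (iii) with

$$\psi(y,g)=\big(\mathbf 1\{y\text{ is not an atom}\}-\theta\big)\,g.$$

This shows that $\mathcal M$ maps $\mathcal C$ into itself and multiplies squared norms by $\theta(1-\theta)\delta(1-\delta)$. Applying $\mathcal M^k$ to $W'$ gives

$$\frac1{NM}\,\mathbb E\|\mathcal M^k\|_{\rm HS}^2\to\big(\theta(1-\theta)\delta(1-\delta)\big)^k.$$

On the intersection, $\mathcal M$ is multiplication by $(1-\theta)(1-\delta)$. The expected dimension divided by $NM$ therefore has limit superior at most

$$\Big(\frac{\theta\delta}{(1-\theta)(1-\delta)}\Big)^k.$$

The ratio is less than one because $\theta+\delta<1$. Let $k\to\infty$. ∎

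**Lemma 5.** Let $(E_\vartheta)_{\vartheta\in\Theta}$ be a semialgebraic family of affine subspaces, possibly empty, of an affine space. Suppose that $\dim\Theta\le n$ and that $x$ has a density on this space. Almost surely, every $E_\vartheta$ containing $x$ has codimension at most $n$.

*Proof.* The union of the $E_\vartheta$ of codimension greater than $n$ is semialgebraic. Its dimension is at most $n$ plus the largest dimension of such an $E_\vartheta$ [18, Ch. 2 and 9]. This is less than the ambient dimension, so the union is a null set. ∎

The conclusion holds for all $\vartheta$ at once. We may therefore use it for parameters that depend on $x$.

### B.2 Proof of Theorem 1(a)

The triples $(X',Z,S)$ and $(X,Y,S)$ have the same law, and $X'Z=XY=S$. We show that $Z$ is close to a multiple of $Y$ in rank.

If $\theta=0$, then $Z$ lies in a finite set, and $Z^\top XY=Z^\top X'Z$ is symmetric. Apply Lemma 5 to $X$ given $Y$, with $n=0$. Lemma 8 then gives $\operatorname{rank}(Z-cY)\le2$ for some $c$, and we can go directly to Step 5. From now on, assume $\theta>0$.

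Split each of $Y,Z,S$ into its first $M_0$ columns and its last $M_1=\lfloor\epsilon M\rfloor$ columns, indicated by subscripts $0$ and $1$. Take $\epsilon$ small, with $\alpha_0=\alpha/(1-\epsilon)\ne1$ and $\theta<\theta_*(\alpha_0)$. Let $T_j$ and $T_j'$ be the sets of non-atomic positions in column $j$ of $Y$ and of $Z$.

**Step 1: the last columns.** Apply Lemma 4 to $(Z_0,S_0)$. There is a deterministic $n_0=o(N^2)$ such that w.h.p. $Z_0\in\Theta$, where $\Theta$ is the finite union of those sets $L(S_0)\cap\mathbb A$ that have dimension at most $n_0$. The set $\Theta$ depends only on $S_0$.

The symmetry of $X'$ gives

$$Z_0^\top XY_1=Z_0^\top X'Z_1=S_0^\top Z_1\in S_0^\top\mathbb A(Z_1).$$

Condition on $(X,Y_0,\mathbb A(Y_1))$, and apply Lemma 5 to $Y_1$ with parameter $(Z_0,\mathbb A(Z_1))$. Define

$$U_j=\{u\in\mathbb R^{T_j}:\ Z_0^\top Xu\in S_0^\top\mathbb R^{T_j'}\}.$$

We obtain, w.h.p.,

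$$\sum_{j>M_0}\operatorname{codim}_{\mathbb R^{T_j}}U_j\le n_0.\tag{7}$$

**Step 2: intersecting supports.** Fix a small $\eta>0$. Choose $k\ge2$ with $2\theta^k\le\eta$, and then $\ell$ with $2(1-\theta^k)^\ell\le\eta$. Divide the last columns into groups of $k\ell$, discarding any remainder. Divide each group into $\ell$ blocks of $k$ columns. For a block $b$, put

$$I_b=\bigcap_{j\in b}T_j,\qquad I_b'=\bigcap_{j\in b}T_j'.$$

Apply Chernoff and union bounds separately to $Y$ and to $Z$. W.h.p., in every group the sets $I_b$ cover at least $(1-\eta)N$ indices, all $I'_b$ have size at most $\eta N$, and all $T'_j$ have size at most $(\theta+o(1))N$. There are order $N$ groups, so by (7) one group has total codimension $o(N)$. Fix that group.

We claim that $S_0^\top=Y_0^\top X$ is injective on every $\mathbb R^{T_j'\cup T_{j'}'}$. Since $\alpha_0\ne1$, the Bai–Yin theorem [19] gives $\operatorname{rank}Y_0=\min(N,M_0)$ w.h.p. If $M_0<N$, then $2\theta<1/\alpha_0$. In either case, $T_j'\cup T_{j'}'$ has size at most $\operatorname{rank}Y_0$.

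For any fixed index set $I$ of at most that size, some symmetric matrix maps $\mathbb R^I$ injectively into the range of $Y_0$. One can take a reflection exchanging the principal vectors of two subspaces of equal dimension. Injectivity of $Y_0^\top X$ on $\mathbb R^I$ thus fails only on a proper algebraic set of matrices $X$. This proves the claim.

Now let $u\in\bigcap_{j\in b}U_j$, which is a subspace of codimension $o(N)$ in $\mathbb R^{I_b}$. For each $j\in b$, there is $z_j\in\mathbb R^{T_j'}$ with $Z_0^\top Xu=S_0^\top z_j$. By the claim, all the $z_j$ coincide. Their common value lies in $\mathbb R^{I_b'}$ and depends linearly on $u$.

Replace the $I_b$ by disjoint subsets with the same union, and extend these linear maps to the corresponding coordinate spaces. This gives a matrix $D_0$ with at most $\eta N^2$ nonzero entries such that

$$Z_0^\top X-S_0^\top D_0=S_0^\top(X'^{-1}X-D_0)$$

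vanishes on a subspace of codimension at most $2\eta N$. Consequently

$$Z_0^\top X=S_0^\top D\quad\text{for some }D\in\mathcal D,\tag{8}$$

where $\mathcal D$ consists of all sums of a matrix with at most $\eta N^2$ nonzero entries and a matrix of rank at most $2\eta N$. The set $\mathcal D$ is deterministic and semialgebraic, and $\dim\mathcal D\le5\eta N^2$.

**Step 3: using the randomness of $X$.** By (8), the matrix

$$Y_0^\top XDY_0=Z_0^\top S_0=Z_0^\top X'Z_0$$

is symmetric. Apply Lemma 5 to $X$ given $Y_0$, with parameter $D$. The linear map

$$H\mapsto Y_0^\top H(DY_0)-(DY_0)^\top HY_0,\qquad H\in\mathrm{Sym},$$

then has rank at most $5\eta N^2$. By Lemma 8, there is $c\in\mathbb R$ such that $(D-cI)Y_0$ has rank $O(\sqrt\eta\,N)$. The implied constants here and below do not depend on $\eta$.

**Step 4: using the randomness of $Y_0$.** Let $D_1$ be $D-cI$ followed by the projection orthogonal to the range of $(D-cI)Y_0$. Then $D_1Y_0=0$. Moreover, $D_1$ lies in a deterministic semialgebraic set of dimension $O(\sqrt\eta\,N^2)$, namely $\mathcal D+\mathbb RI$ plus the matrices of rank $O(\sqrt\eta\,N)$. Lemma 5, applied to $Y_0$ given $\mathbb A(Y_0)$, gives

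$$\sum_{j\le M_0}\operatorname{rank}\big(D_1|_{\mathbb R^{T_j}}\big)=O(\sqrt\eta\,N^2).$$

W.h.p. every row index belongs to at least $\theta M_0/2$ of these sets $T_j$. Choosing a maximal independent set of columns of $D_1$, we see that the left side is at least $\operatorname{rank}(D_1)\,\theta M_0/2$. Thus $D_1$, and hence $D-cI$, has rank $O(\sqrt\eta\,N)$. By (8), the same holds for

$$Z_0-cY_0=X^{-1}(D-cI)^\top XY_0.$$

**Step 5: from rank to norm.** W.h.p. $Y_0$ and $Z_0$ have bounded operator norms, and their squared Frobenius norms are $(1+o(1))M_0$. Restricting them to the kernel of $Z_0-cY_0$ changes these squared norms by $O(\sqrt\eta\,N)$. Hence $c^2=1+O(\sqrt\eta)$. With $\sigma=\operatorname{sign}c$, we get w.h.p.

$$M^{-1}\|Z-\sigma Y\|_F^2=O(\sqrt\eta+\epsilon).$$

Letting $\eta\to0$ and then $\epsilon\to0$ proves that $M^{-1}\min_\pm\|Z\mp Y\|_F^2\to0$ in probability. Let $\sigma$ be the minimizing sign.

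Next, $(\sigma X'-X)Y=X'(\sigma Y-Z)$. If $\alpha\le1$, the limiting spectrum of $YY^\top$ has no atom at zero. Since $\|X\|,\|X'\|\le K$ w.h.p., it follows that $\|X'-\sigma X\|_F^2/N\to0$ in probability.

Finally, suppose that $\rho_X$ is not symmetric. By (9) below, for a suitable $k$ the quantity $M^{-1}\operatorname{Tr}Y^\top(SS^\top)^kS$ converges in probability to a nonzero constant. The same holds with $Z$ in place of $Y$, so $\sigma=1$ w.h.p. ∎

## Appendix C. The lower bound

It suffices to treat $\kappa=\infty$, because an estimator can add independent noise itself. We construct many transformations of $(X,Y)$ that preserve $XY$ and decrease probabilities by at most a factor $e^{CN^2}$.

Enlarge $K$ so that $\|X\|,\|Y\|\le K$ w.h.p. Put $\epsilon_0=(\theta-\theta_*)/3$. Reveal $\mathbb A=\mathbb A(Y)$ to the estimator and condition on it. Write $\Omega=\Omega(Y)$. W.h.p. $\Omega^c$ has at most $(\delta-2\epsilon_0)NM$ elements, and we assume this. The pair $(X,Y)$ now has a density on $\mathbb V=\mathrm{Sym}\times\mathbb A$.

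### C.1 Moving along the set of factorizations

Let

$$\mathcal H(S)=\{H\in\mathrm{Sym}:\ HS\in\mathbb R^\Omega\}.$$

For $\Delta\in\mathrm{Sym}$, let $H_\Delta(S)$ be the orthogonal projection of $\Delta$ on $\mathcal H(S)$. With $S=XY$ and $H=H_\Delta(S)$, define

$$\Psi_\Delta(X,Y)=\big((X^{-1}+H)^{-1},\ Y+HS\big).$$

This map takes values in $\mathbb V$ and preserves the product $S$. It is injective, since its output determines $S$ and hence $H$.

Let $\mathbb V_0\subset\mathbb V$ be the open set of full measure where $X$ is invertible and the differential of $(X,Y)\mapsto XY$ has maximal rank. The kernel of this differential is $\{(-XHX,HS):H\in\mathcal H(S)\}$. So $\dim\mathcal H(S)$ is constant on $\mathbb V_0$, and $H_\Delta(XY)$ is smooth there.

**Lemma 6.** At points of $\mathbb V_0$ with $\|XH\|<1/2$, the Jacobian of $\Psi_\Delta$ on $\mathbb V$ is at least $e^{-CN^2}$ in absolute value, where $C$ depends only on $\alpha$.

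*Proof.* By the constant rank theorem, the product map sends a neighborhood of the point onto a submanifold of $\mathbb R^{N\times M}$. The function $H_\Delta$ is smooth on this submanifold. Extend it locally to a smooth function $\tilde H:\mathbb R^{N\times M}\to\mathrm{Sym}$. The formula for $\Psi_\Delta$ then defines a local extension $\tilde\Psi$ on $\mathrm{Sym}\times\mathbb R^{N\times M}$.

In the coordinates $B=X^{-1}$ and $S=XY$, the map $\tilde\Psi$ is the shear $(B,S)\mapsto(B+\tilde H(S),S)$. Since $dX\,dY=|\det B|^{M-N-1}dB\,dS$, its Jacobian in the coordinates $(X,Y)$ is

$$|\det(I+XH)|^{M-N-1}.$$

The map $\tilde\Psi$ locally preserves $\mathbb V$. Its Jacobian is therefore the Jacobian on $\mathbb V$ times the determinant of the pull-back on the covectors that annihilate the direction of $\mathbb V$. These covectors are $\langle Q,dY\rangle_F$ with $Q\in\mathbb R^{\Omega^c}$. The pull-back $Q\mapsto Q'$ is determined by

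$$\langle Q',\,dB\,S+B\,dS\rangle_F=\langle Q,\,dB\,S+d\tilde H\,S+(B+H)\,dS\rangle_F.$$

The form $d\tilde H$ involves only $dS$. Comparing the terms in $dB$ gives

$$Q'-Q\in\mathcal K:=L(S)^\perp\cap\mathbb R^{\Omega^c}.$$

So the pull-back preserves $\mathcal K$ and is the identity on the quotient by $\mathcal K$.

For $Q\in\mathcal K$, the term $\langle Q,d\tilde H\,S\rangle_F$ vanishes, because $d\tilde H\,S\in L(S)$. Comparing the terms in $dS$ then gives $Q'=(I+XH)Q$. The determinant of the pull-back is therefore at most $(3/2)^{NM}$ in absolute value. Since $2^{-N}\le|\det(I+XH)|\le(3/2)^N$, the lemma follows. ∎

Suppose that $\|X\|,\|Y\|\le K$ and $\|H\|\le1/(4K)$. The image of $(X,Y)$ is $\big((I+XH)^{-1}X,\,(I+HX)Y\big)$. Both matrices have norm at most $2K$. The determinant of $X$ changes by a factor $e^{O(N)}$, and positive definiteness is preserved.

By Assumption 3, the density at the image is at least $e^{-CN^2}$ times the density at $(X,Y)$. Together with Lemma 6, this gives

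$$\mathbb P(\Psi_\Delta(E'))\ge e^{-C_1N^2}\,\mathbb P(E')\tag{C.1}$$

for every measurable set $E'\subset\mathbb V_0$ of such points. The constant $C_1$ does not depend on $\Delta$ or $\mathbb A$.

### C.2 Proof of Theorem 1(b)

The map $H\mapsto HS$ expands Frobenius norms by at least $s_0/2$ on the span of the matrices $u_au_b^\top+u_bu_a^\top$ with $\max(s_a,s_b)>s_0$. By Lemma 7 and the count leading to (3), we can fix $s_0>0$ such that w.h.p. this span has dimension at least $(\delta-\epsilon_0)NM$. Call $S$ *regular* when this holds.

The space $\mathcal H(S)$ has codimension at most $(\delta-2\epsilon_0)NM$ in $\mathrm{Sym}$. For regular $S$, the linear map $\Delta\mapsto H_\Delta(S)S$ therefore has at least $n=\lceil\epsilon_0NM\rceil$ singular values that are at least $s_0/2$.

Let $\Delta$ be a centered Gaussian element of $\mathrm{Sym}$ with variance $\tau^2/N$ in each Frobenius-orthonormal coordinate, where $\tau=1/(32K)$. Fix a regular $S$. By Jensen's inequality, $\mathbb E\|H_\Delta\|\le\mathbb E\|\Delta\|\le2\tau$ for large $N$. Hence

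$$\mathbb P\big(\|H_\Delta\|>1/(4K)\big)\le1/4.$$

For an independent copy $\Delta'$, the bound $\mathbb P(\chi_n^2\le un)\le(eu)^{n/2}$ gives

$$\mathbb P\big(\|(H_\Delta-H_{\Delta'})S\|_F\le2\epsilon\sqrt N\big)\le p:=(C_2\epsilon)^n,$$

where $C_2$ does not depend on $\epsilon$.

Fix an estimator $\hat Y$, conditioning on its internal randomness if it has any. Let $E$ be the set of $(X,Y)\in\mathbb V_0$ such that $\|X\|,\|Y\|\le K$, the product $S$ is regular, and $\|Y-\hat Y(S)\|_F\le\epsilon\sqrt N$.

Draw $J=\lfloor1/(4p)\rfloor$ independent copies $\Delta_1,\dots,\Delta_J$. Let $E_k$ be the set of points of $E$ for which

$$\|H_{\Delta_k}\|\le\frac1{4K}\qquad\text{and}\qquad\|(H_{\Delta_k}-H_{\Delta_l})S\|_F>2\epsilon\sqrt N\quad\text{for all }l\ne k.$$

Each point of $E$ belongs to $E_k$ with probability at least $1/2$.

The sets $\Psi_{\Delta_k}(E_k)$ are disjoint. Indeed, a common image would come from two points with the same product $S$. Their second factors $Y^{(k)}$ and $Y^{(l)}$ would both be within $\epsilon\sqrt N$ of $\hat Y(S)$, while

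$$Y^{(k)}-Y^{(l)}=(H_{\Delta_l}-H_{\Delta_k})S$$

has norm greater than $2\epsilon\sqrt N$.

Sum (C.1) over $k$ and average over the $\Delta_k$. This gives

$$1\ge\tfrac12\,J\,e^{-C_1N^2}\,\mathbb P(E).$$

For a sufficiently small constant $\epsilon$, we conclude that $\mathbb P(E)\le e^{-N^2}$. Applying this to $\hat Y$ and to $-\hat Y$, and averaging over $\mathbb A$, proves the bound for $Y$.

For the other factor, we may assume that $\hat X$ is symmetric. Put $\hat Y=\hat X(\hat X^2+sI)^{-1}S$ with $s>0$. Then

$$\|\hat Y\mp Y\|_F\le s^{-1}\|S\|\,\|\hat X\mp X\|_F+\|s(X^2+sI)^{-1}Y\|_F.$$

Since $\rho_X(\{0\})=0$, a small fixed $s$ makes the last term at most $\epsilon\sqrt N/2$ w.h.p. The bound for $Y$ then implies the bound for $X$. ∎

## Appendix D. Matrix lemmas

### D.1 Small singular values

**Lemma 7.** Let $k(s_0)$ be the number of the $\min(N,M)$ singular values of $S$ that are at most $s_0$. Then

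$$\lim_{s_0\to0}\limsup_N\mathbb E\,k(s_0)/N=0.$$

If $\kappa=\infty$, then for each $\eta>0$ there is $s_0>0$ such that $k(s_0)\le\eta N$ w.h.p.

*Proof.* Let $\kappa=\infty$. By the Marchenko–Pastur law and Assumption 1, for small $s_0$ each of $X$ and $Y$ has w.h.p. at most $\eta N/2$ singular values that are at most $\sqrt{s_0}$. Hence $XY$ expands norms by more than $s_0$ on a subspace of dimension at least $\min(N,M)-\eta N$.

Let $\kappa<\infty$, and keep $r'=\lfloor(1-\eta)\min(N,M)\rfloor$ columns of $S$. The sum of the inverse squared singular values of this submatrix equals $\sum_jd_j^{-2}$, where $d_j$ is the distance from column $j$ to the span of the others. Given $X$, $Y$ and the other columns, $\kappa Nd_j^2$ is a noncentral chi-square variable with $N-r'+1$ degrees of freedom. Thus $\mathbb Ed_j^{-2}\le\kappa N/(N-r'-1)$.

The expected number of singular values of the submatrix that are at most $s_0$ is therefore $O(s_0^2N/\eta)$. Interlacing gives $\mathbb Ek(s_0)\le\eta N+1+O(s_0^2N/\eta)$. ∎

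### D.2 Symmetric products

**Lemma 8.** Let $Y$ and $U$ be matrices of the same size with $N$ rows. Suppose that the map $H\mapsto Y^\top HU-U^\top HY$ on $\mathrm{Sym}$ has rank at most $n$. Put $k=\lfloor\sqrt{2n}\rfloor+1$. If $\operatorname{rank}Y\ge2k+2$, then $\operatorname{rank}(U-cY)\le2k$ for some $c\in\mathbb R$.

*Proof.* Choose a maximal family $a_1,\dots,a_l$ such that the $2l$ vectors $Ya_i,Ua_i$ are linearly independent. The values of a symmetric bilinear form on pairs of independent vectors can be prescribed freely. So the functionals

$$H\mapsto(Ya_i)^\top H(Ua_j)-(Ua_i)^\top H(Ya_j),\qquad i<j,$$

are independent. Thus $\binom l2\le n$, and $l\le k$.

Work modulo the span of these $2l$ vectors. By maximality, $Ya$ and $Ua$ are then dependent for every $a$. Their coordinates $y_i(a)$ and $u_i(a)$ are linear forms satisfying $y_iu_j=y_ju_i$. Since $Y$ still has rank at least two, we may assume that $y_1$ and $y_2$ are independent. Then $y_1$ divides $u_1$, so $u_1=cy_1$, and consequently $u_j=cy_j$ for all $j$. The range of $U-cY$ therefore lies in the span. ∎

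### D.3 Proof of Proposition 1

We use the asymptotic freeness of an orthogonally invariant matrix from independent matrices [20].

(a) For every RIE, $\Xi S^\top$ is symmetric. Hence

$$\|YS^\top-SY^\top\|_F\le2\|S\|\,\|Y-\Xi\|_F.$$

The matrix on the left is $[YY^\top,X]+\kappa^{-1/2}(YW^\top-WY^\top)$. The limiting spectrum of $YY^\top$ has variance $1/\alpha$, so freeness gives

$$M^{-1}\|[YY^\top,X]\|_F^2\to2\operatorname{Var}(\rho_X).$$

Given $X$ and $Y$, the cross term with the noise is a centered Gaussian whose variance is w.h.p. bounded, so it is negligible. Finally, $\|S\|\le(K+\kappa^{-1/2})(1+\alpha^{-1/2})+o(1)$ w.h.p. [19].

(b) As in Section 5, assume $\|X\|\le K$. Expand $M^{-1}\operatorname{Tr}Y^\top(SS^\top)^kS$ into words. Those with an odd number of factors $W$ have mean zero. Every other word has an odd number $j\le2k+1$ of factors $X$. By freeness, its limit is a combination of products of moments of $\rho_X$ whose orders sum to $j$.

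If $\rho_X$ is symmetric, all these limits vanish. Polynomial approximation then gives $\langle A,Y\rangle=0$ for every $\xi$, so $m=1$.

Otherwise, let $2k+1$ be the order of the first nonzero odd moment. Only the word $YY^\top X(YY^\top X^2)^k$ contributes, and

$$M^{-1}\operatorname{Tr}Y^\top(SS^\top)^kS\longrightarrow\alpha^{-k}\int x^{2k+1}d\rho_X\ne0.\tag{9}$$

The convergence holds in expectation, and also in probability when $\kappa=\infty$. Truncating $\xi(s)=s^{2k+1}$ beyond the spectrum and calibrating gives $m<1$. Formula (2) follows from $\langle S,Y\rangle=\int x\,d\rho_X$ and $\|S\|_\circ^2=\int x^2d\rho_X+1/\kappa$. ∎
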